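\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Fundamental Limits of Fully Mixing Linear Coded Polynomial Aggregation with Reliable and Straggling Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded polynomial aggregation (CPA), a master recovers a weighted sum of the values of a degree-$d$ polynomial on $K$ complex datasets, and each worker evaluates the polynomial once. For $d\ge2$, Zhong, Kliewer and Ji showed that $N_0=(d-1)(K-1)+1$ responses are necessary and sufficient, assuming a single Lagrange encoder, generic data points and no stragglers. We remove these three assumptions. We allow every linear scheme that is, like theirs, \emph{fully mixing}: each coded input involves all $K$ datasets. Suppose that $U$ known workers always respond and that any $S$ of the others may straggle. For $K,d\ge2$, we prove that the minimum number of responses is
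\[
N_0+\min\Big\{K-1,\ \Delta\min(S,d-1),\ d+\Big\lceil\frac{\Delta}{d-1}\Big\rceil\Big\},\qquad \Delta=\max\{0,N_0-1-U\}.
\]
The last term is attained by a new scheme that glues two Lagrange encoders at two points. For $U=0$, we also determine the optimum when each coded input need only involve $m$ datasets. With $m=2$, even $K$ and no stragglers, it is $dK/2$.
\end{abstract}

\section{Introduction}
In coded distributed computing, a master sends coded data to workers and decodes their results. The cost of a scheme is often measured by the number of responses that the master must wait for. We study this number for the aggregation
\begin{equation}\label{eq-goal}
\Y\triangleq\sum_{k=0}^{K-1}w_kF(\X_k),
\end{equation}
where the weights $w_k\in\C$ are nonzero and the degree-$d$ polynomial $F$ acts element-wise on the matrices $\X_k\in\C^{q\times v}$.

One line of work recovers every term of \eqref{eq-goal}. Lagrange coded computing (LCC) \cite{lcc} does so from any $d(K-1)+1$ responses. Its converse concerns this individual recovery, so it does not bound the cost of the sum. For sums of bilinear products, MatDot and entangled polynomial codes need $2K-1$ responses \cite{matdot,entangled}, and \cite{entangled} gives a converse for linear codes. Rudow, Rashmi and Guruswami \cite{locality} save workers when the inputs lie on low-degree curves that intersect.

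A second line of work decodes the sum directly. Harmonic coding \cite{harmonic} uses $(d-1)K+2$ workers and keeps the data private from each of them. This is optimal among linear schemes in large characteristic, but all workers must respond. The closest work is that of Zhong, Kliewer and Ji \cite{cpa}, who introduced CPA. For $d\ge2$, their main theorem \cite[Thm.~2]{cpa} states that a Lagrange encoder with generic data points needs exactly
\[
N_0\triangleq(d-1)(K-1)+1
\]
responses, again from all workers. This saves $K-1$ responses over LCC. With their encoder, however, one possible straggler removes the entire saving, unless $N_0$ workers are certain to respond (Lemma~\ref{le-base}).\footnote{We recall that a later, straggler-aware version of \cite{cpa} obtains a threshold of this kind on the intersection of prescribed non-straggler sets. This attribution is from memory. We prove Lemma~\ref{le-base} for completeness and claim no novelty for it.} Three questions arise.
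\begin{enumerate}
\item \emph{Is $N_0$ a limit of the Lagrange encoder only, or of linear coding in general?}
\item \emph{How much of the saving can be kept when only $U<N_0$ workers are reliable?}
\item \emph{Which schemes are optimal?}
\end{enumerate}
We answer them for $K,d\ge2$, with linear encoding and decoding over $\C$.
\begin{enumerate}
\item For schemes in which every coded matrix involves all datasets, as in \cite{cpa}, we find the minimum number of responses for all numbers $U$ of reliable workers and $S$ of stragglers. The case $S=0$ extends the bound $N_0$ to all such schemes, and our construction removes the genericity assumption.
\item For $U=0$, we find the optimum when every coded matrix involves at least $m$ datasets, for all $m$ and $S$.
\item We construct schemes that attain these limits. One of them saves $\lfloor U/(d-1)\rfloor-d$ responses over LCC whenever $d^2-1\le U<N_0$, regardless of $S$.
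\end{enumerate}

Several ideas are borrowed. Cancelling intermediate values, and lowering the degree in a converse, appear in \cite{harmonic}. Sharing an intersection point between two curves appears in \cite{locality}. Our converse rests on Kneser's theorem for codes, due to Mirandola and Z\'emor \cite{mz}, and adapts their component-wise Singleton bound. Its case $S=0$ is close to the splitting theorem of Lovitz and Petrov \cite{lp}. Most of the new work concerns $S\ge1$.

\section{Problem Formulation}
Throughout, $K\ge2$, the degree of $F$ is exactly $d\ge2$, and $[n]\triangleq\{0,\ldots,n-1\}$.\footnote{For $d=1$, the single response $F(\sum_kw_k\X_k)$ determines $\Y$; compare \cite[Remark~3]{harmonic}.} There are $N$ workers. A set of $U$ of them, known at encoding time, is \emph{reliable} and always responds. Any set of at most $S$ other workers may straggle, where $U,S\ge0$ and $U+S\le N$.

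\subsection{Linear CPA}
\subsubsection{Encoding}
The master chooses vectors $g_n\in\C^K$ and sends $\widetilde\X_n=\sum_kg_{n,k}\X_k$ to worker $n$.
\subsubsection{Computing}
Unless it straggles, worker $n$ returns $F(\widetilde\X_n)$.
\subsubsection{Decoding}
The master outputs $\widehat\Y=\boldsymbol\Lambda+\sum_n\lambda_nF(\widetilde\X_n)$, where the sum is over the responding workers. The scalars $\lambda_n$ and the matrix $\boldsymbol\Lambda$ may depend on the straggler set. All parameters of the scheme may depend on $F$ and the weights, but not on the data.

\begin{definition}[Feasibility]
A scheme is \emph{feasible} if $\widehat\Y=\Y$ for all data and all admissible straggler sets. Its \emph{number of responses} is $N-S$.\hfill$\diamond$
\end{definition}

\begin{definition}[Mixing]
For $1\le m\le K$, a scheme is \emph{$m$-mixing} if every $g_n$ has at least $m$ nonzero entries. It is \emph{fully mixing} if it is $K$-mixing.\hfill$\diamond$
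\end{definition}

Some such constraint is implicit in the bound $N_0$, because $K$ uncoded workers suffice when $S=0$.

\subsection{Single-Encoder Baseline}
In \cite{cpa}, the master fixes distinct data points $\alpha_k$ and the polynomial $E$ of degree less than $K$ with $E(\alpha_k)=\X_k$. Worker $n$ receives $E(\beta_n)$, where the $\beta_n$ are distinct and are not data points. We call this a \emph{single-encoder scheme}. It is fully mixing, since Lagrange basis polynomials vanish only at data points. LCC is the single-encoder scheme that interpolates $F(E(z))$ from any $d(K-1)+1=N_0+K-1$ responses.

\begin{lemma}\label{le-base}
If $S\ge1$ and $U<N_0$, every feasible single-encoder scheme has $N-S\ge d(K-1)+1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app-exposed}.
\end{IEEEproof}

\section{Main Results}
\subsection{Minimum Number of Responses}
\begin{theorem}\label{th-main}
Let $K,d\ge2$ and $U+S\le N$, and put $\Delta\triangleq\max\{0,(d-1)(K-1)-U\}$. For every $F$ of degree $d$ and all nonzero weights, a feasible fully mixing linear scheme exists if and only if $N-S\ge R^*$, where
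\begin{equation}\label{eq-main}
R^*=N_0+\min\Big\{K-1,\ \Delta\min(S,d-1),\ d+\Big\lceil\frac{\Delta}{d-1}\Big\rceil\Big\}.
\end{equation}
For $S=0$, the value $R^*=N_0$ is attained by the encoder and decoder of \cite{cpa} for \emph{every} choice of distinct data points.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-main}.
\end{IEEEproof}

For $U<N_0$, the third term in \eqref{eq-main} corresponds to $dK+1-\lfloor U/(d-1)\rfloor$ responses. Thus, after a fixed cost of $d$, every $d-1$ reliable workers save one response over LCC. For $d=2$, $S\ge1$ and $U<K$, the formula reduces to $R^*=2K-1-U$.

\subsection{Partial Mixing}
\begin{theorem}\label{th-mix}
Let $K,d\ge2$, $U=0$, $1\le m\le K$ and $M\triangleq\lfloor K/m\rfloor$. For every $F$ of degree $d$ and all nonzero weights, the minimum number of workers in a feasible $m$-mixing linear scheme is
\[
N=\begin{cases}
(d-1)K-(d-2)M,& S=0,\\
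dK-(d-1-S)M,& 1\le S\le d-1,\\
d(K-1)+1+S,& S\ge d-1.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-mix}.
\end{IEEEproof}

The case $m=2$ only forbids sending a multiple of a raw dataset. For $S=0$ and even $K$ it needs $dK/2$ responses, which is less than $N_0$ when $d\ge3$ and $K\ge4$. The case $m=1$ is unconstrained and gives $N=\min\{K(S+1),\,d(K-1)+1+S\}$. So, without reliable workers, no linear scheme for the sum beats the better of replication and LCC.

\subsection{Achievable CPA Schemes}
The constructions use the following identity, which needs no genericity.

\begin{lemma}\label{le-quad}
Let $\alpha_0,\ldots,\alpha_{a-1}$ be distinct, let $w_0,\ldots,w_{a-1}$ be nonzero, and let $u\ge a\ge1$. Let $\Gamma,\Sigma\subset\C$ be finite, with no $\alpha_k$ in $\Gamma$. There are distinct points $\beta_0,\ldots,\beta_{u-1}$ outside $\Sigma\cup\Gamma\cup\{\alpha_k:k\in[a]\}$, and scalars $\lambda_n,\nu_\gamma$, such that
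\begin{equation}\label{eq-quad}
\sum_{k\in[a]}w_kf(\alpha_k)=\sum_{n\in[u]}\lambda_nf(\beta_n)+\sum_{\gamma\in\Gamma}\nu_\gamma f(\gamma)
\end{equation}
for every polynomial $f$ of degree at most $a+u+|\Gamma|-2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app-quad}, which constructs the points.
\end{IEEEproof}

Algorithm~\ref{al-glue} splits the data between two encoders that agree at two points. Reliable workers evaluate the first encoder, and the remaining workers run LCC on the second. The two shared values let both encoders involve all the data, and they also complete the identity \eqref{eq-quad} for the first encoder.

\begin{algorithm}[H]
\caption{Glued Lagrange scheme}\label{al-glue}
\begin{algorithmic}[1]
\Require Distinct data points $\{\alpha_k:k\in[K]\}$ and an integer $1\le a\le K-1$.
\State Put $\cK_1=[a]$ and $\cK_2=[K]\setminus[a]$. For $i=1,2$, let $\pi_i(z)=\prod_{k\in\cK_i}(z-\alpha_k)$, and let $L_i$ be the polynomial of degree less than $|\cK_i|$ with $L_i(\alpha_k)=\X_k$ for $k\in\cK_i$.
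\State Choose a set $\Gamma$ of two non-data points at which $\pi_1/\pi_2$ takes different values.
\State Find matrices $\boldsymbol Z_1,\boldsymbol Z_2$ such that the encoders $E_i=L_i+\pi_i\boldsymbol Z_i$ agree on $\Gamma$.
\State Let $\Sigma$ be the set of $z$ at which some $\X_k$ has coefficient zero in $E_1(z)$ or in $E_2(z)$.
\State Apply Lemma~\ref{le-quad} with $u=(d-1)a$. Send $E_1(\beta_0),\ldots,E_1(\beta_{u-1})$ to $u$ reliable workers.
\State Send the other $N-u$ workers the values of $E_2$ at distinct points outside $\Sigma$.
\State Interpolate $F(E_2(z))$ from their responses, and return
\[
\widehat\Y=\sum_{n\in[u]}\lambda_nF(E_1(\beta_n))+\sum_{\gamma\in\Gamma}\nu_\gamma F(E_2(\gamma))+\sum_{k\in\cK_2}w_kF(E_2(\alpha_k)).
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th-glue}
If $1\le a\le K-1$, $U\ge(d-1)a$ and $N-S\ge dK+1-a$, then Algorithm~\ref{al-glue} is a feasible fully mixing linear scheme.
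\end{theorem}
\begin{IEEEproof}
Step 2 is possible because $\pi_1/\pi_2$ is not constant. Step 3 asks for
\begin{equation}\label{eq-glue}
\frac{\pi_1(\gamma)}{\pi_2(\gamma)}\boldsymbol Z_1-\boldsymbol Z_2=\frac{L_2(\gamma)-L_1(\gamma)}{\pi_2(\gamma)},\qquad\gamma\in\Gamma.
\end{equation}
By Step 2 this system is nonsingular, so $\boldsymbol Z_1,\boldsymbol Z_2$ are fixed linear combinations of the data.

We check that the coefficient of each $\X_k$ in $E_1(z)$ is a nonzero polynomial. For $k\in\cK_1$, it equals $1$ at $\alpha_k$. For $k\in\cK_2$, it is $\pi_1(z)$ times the coefficient of $\X_k$ in $\boldsymbol Z_1$. On the right of \eqref{eq-glue}, such an $\X_k$ has coefficient $1/(\pi_2'(\alpha_k)(\gamma-\alpha_k))$. This differs at the two points of $\Gamma$, so $\X_k$ must occur in $\boldsymbol Z_1$. The argument for $E_2$ is symmetric. Hence $\Sigma$ is finite, and the scheme is fully mixing.

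At least $N-u-S\ge d(K-a)+1$ workers from Step 6 respond, and $\deg F(E_2)\le d(K-a)$. The interpolation therefore succeeds. Finally, $\deg F(E_1)\le da=a+u+|\Gamma|-2$, so \eqref{eq-quad} applies to each entry of $F(E_1)$. Since $E_1=E_2$ on $\Gamma$, the first two sums in Step 7 add up to $\sum_{k\in\cK_1}w_kF(\X_k)$. Thus $\widehat\Y=\Y$.
\end{IEEEproof}

\begin{example}
Let $d=3$, $K=101$ and $S=2$, so that $N_0=201$. The minimum numbers of responses are as follows.
\[
\begin{array}{l|ccccccc}
U&0&50&100&150&199&200&201\\\hline
\text{single encoder}&301&301&301&301&301&301&201\\
R^*&301&279&254&229&203&201&201
\end{array}
\]
For $U=100$, Algorithm~\ref{al-glue} takes $a=50$. It uses the $100$ reliable responses and any $154$ of the other $156$.
\end{example}

\section{Proof of Theorem~\ref{th-main}}\label{sec-main}
\subsection{Reformulation of Feasibility}\label{sec-reform}
Let $\cA$ and $\cB$ be disjoint index sets for the datasets and the workers. For $k\in\cA$, put $g_k=e_k$, the $k$-th unit vector of $\C^K$. Call $\cY\subseteq\cB$ a \emph{recovery set} if
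\[
T\triangleq\sum_{k\in\cA}w_ke_k^{\otimes d}\in\operatorname{span}\{g_n^{\otimes d}:n\in\cY\}.
\]
Take one matrix entry of the identity $\widehat\Y=\Y$ and compare the terms of degree $d$. This gives $\sum_n\lambda_n(g_n\cdot x)^d=\sum_kw_kx_k^d$ for all $x\in\C^K$. Hence, in a feasible scheme, the complement of every admissible straggler set is a recovery set.

For $\cY\subseteq\cA\cup\cB$ and $s\ge0$, define
\[
C_s(\cY)\triangleq\{(\phi(g_y))_{y\in\cY}:\phi\text{ a homogeneous polynomial of degree }s\},\qquad h_s(\cY)\triangleq\dim C_s(\cY).
\]
Equivalently, $h_s(\cY)=\dim\operatorname{span}\{g_y^{\otimes s}:y\in\cY\}$. So $h_s$ is subadditive under unions, and $h_s(\cY)\le|\cY|$. For subspaces $P,P'\subseteq\C^\cY$, let $P\star P'$ be the span of their coordinate-wise products. Then $C_s\star C_{s'}=C_{s+s'}$. Orthogonality always refers to the standard bilinear form.

The \emph{support} of a subspace $C\subseteq\C^\cY$ is the set of coordinates at which it is not identically zero. A subspace with full support is \emph{connected} if there is no partition of $\cY$ into two nonempty sets with $C=C|_{\cY_1}\oplus C|_{\cY_2}$. By repeated splitting, every $C$ with full support is a direct sum of connected restrictions $C|_{\cY_i}$. We call the sets $\cY_i$ its \emph{components}. For $C=C_d(\cY)$, counting dimensions shows that the spaces $\operatorname{span}\{g_y^{\otimes d}:y\in\cY_i\}$ also form a direct sum.

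We use one external result.

\begin{lemma}[Kneser's theorem for codes {\cite[Thm.~3.3 and Lemma~2.7]{mz}}]\label{le-kneser}
If $P,P'\subseteq\C^\cY$ have full support and $P\star P'$ is connected, then $\dim(P\star P')\ge\dim P+\dim P'-1$.
\end{lemma}

Suppose that $C_d(\cY)$ is connected. Then so is $C_s(\cY)$ for $s\le d$, because a splitting of $C_s$ also splits $C_s\star C_{d-s}$. Lemma~\ref{le-kneser} and $h_0(\cY)=1$ give, for $1\le s\le d$,
\begin{equation}\label{eq-conn}
h_s(\cY)\ge h_{s-1}(\cY)+h_1(\cY)-1,\qquad h_s(\cY)\ge s\,(h_1(\cY)-1)+1.
\end{equation}

Now fix a feasible scheme with all $g_n\ne0$. The tensor $T$ is uniquely a sum of terms, one from the tensor span of each component of $C_d(\cB)$. Call a component \emph{exposed} if its term is not in the span of the tensors $g_n^{\otimes d}$ of its reliable workers. Let $\cB_1,\ldots,\cB_c$ be the exposed components, and let $\cB_0$ be the set of reliable workers outside them. By construction,
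\[
\cB^\circ\triangleq\cB_0\cup\cB_1\cup\cdots\cup\cB_c
\]
is a recovery set. For $i\ge1$, put $W_i\triangleq\operatorname{span}\{g_n:n\in\cB_i\}$ and $r_i\triangleq\dim W_i$.

\begin{lemma}\label{le-exposed}
Every exposed component satisfies $|\cB_i|\ge h_d(\cB_i)+S\ge h_{d-1}(\cB_i)+r_i-1+S$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app-exposed}.
\end{IEEEproof}

The next lemma bounds what is needed outside a given subspace. It is where full mixing enters the converse.

\begin{lemma}\label{le-outside}
Assume full mixing. Let $W\subset\C^K$ be a subspace of dimension $r<K$. Suppose that $\cY\subseteq\cB$, together with the workers whose vectors lie in $W$, is a recovery set.
\begin{enumerate}
\item[(a)] If $W$ contains no $e_k$, then $h_{d-1}(\cY)\ge N_0-r$.
\item[(b)] Suppose that $W$ contains no $e_k$ and that $d\ge3$. If some $\cY'\subseteq\cY$ has $C_d(\cY')$ connected, and its vectors span a space of dimension at least $2$ containing no $e_k$, then $h_{d-1}(\cY)\ge N_0-r+1$.
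\item[(c)] If $W$ contains some $e_k$ and the vector of some worker, then $h_{d-1}(\cY)\ge(d-1)(K-r+1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app-outside}.
\end{IEEEproof}

\subsection{Necessity of Theorem~\ref{th-main}}\label{sec-nec}
Consider a feasible fully mixing scheme. By Lemma~\ref{le-outside}(a) with $W=\{0\}$, every recovery set $\cY$ satisfies
\begin{equation}\label{eq-N0}
|\cY|\ge h_{d-1}(\cY)\ge N_0.
\end{equation}
This settles $S=0$. If $U\ge N_0$, then $N-S\ge U\ge N_0=R^*$. We may therefore assume $S\ge1$ and $U<N_0$. Then $\Delta=N_0-1-U$, and $c\ge1$ by \eqref{eq-N0}. Put
\[
u=|\cB_0|\le U,\qquad \rho=\sum_{i=1}^cr_i,\qquad W=\sum_{i=1}^cW_i,\qquad r=\dim W\le\rho,\qquad H=u+\sum_{i=1}^ch_{d-1}(\cB_i).
\]
By subadditivity and \eqref{eq-N0}, we have $H\ge h_{d-1}(\cB^\circ)\ge N_0$. Lemma~\ref{le-exposed} gives $N\ge H+\rho+c(S-1)$, and hence
\begin{equation}\label{eq-H}
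N-S\ge H+r-1.
\end{equation}
The following three cases give the three terms of \eqref{eq-main}.

\subsubsection{The case $r=K$}
Here \eqref{eq-H} gives $N-S\ge N_0+K-1$.

\subsubsection{The case $u+\rho\ge N_0$}
Here $\rho-1\ge\Delta$. By Lemma~\ref{le-exposed} and \eqref{eq-conn}, $|\cB_i|\ge d(r_i-1)+1+S$. Summing over $i$,
\begin{align*}
N-S&\ge u+\rho+(d-1)(\rho-c)+(c-1)S\\
&\ge N_0+(\rho-1)\min(S,d-1)\ \ge\ N_0+\Delta\min(S,d-1).
\end{align*}

\subsubsection{The case $r<K$ and $u+\rho<N_0$}
For $d=2$ we would have $H=u+\rho<N_0$, so $d\ge3$. Apply Lemma~\ref{le-outside} to $W$ and $\cB_0$. Since $u<N_0-r$, part (a) shows that $W$ contains some $e_k$. Part (c) then gives $U\ge u\ge(d-1)(K-r+1)$. Therefore $\Delta\le(d-1)(r-2)$, and \eqref{eq-H} yields
\[
N-S\ge H+1+\Big\lceil\frac{\Delta}{d-1}\Big\rceil.
\]
It remains to prove that $H\ge N_0+d-1$. For each $i\ge1$, subadditivity and \eqref{eq-conn} give
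\begin{equation}\label{eq-Hi}
H\ge(d-1)(r_i-1)+1+h_{d-1}(\cB^\circ\setminus\cB_i).
\end{equation}
Moreover, Lemma~\ref{le-outside} applies to $W_i$ and $\cB^\circ\setminus\cB_i$. If some $W_i$ contains some $e_k$, then part (c) and \eqref{eq-Hi} give $H\ge(d-1)K+1=N_0+d-1$.

Suppose instead that no $W_i$ contains any $e_k$. Order the components so that $r_1\ge r_2\ge\cdots$. If $c=1$ or $r_2=1$, then
\[
h_{d-1}(\cB^\circ\setminus\cB_1)\le u+c-1=u+\rho-r_1<N_0-r_1,
\]
which contradicts part (a). Thus $r_1\ge r_2\ge2$. Part (b) with $\cY'=\cB_2$, together with \eqref{eq-Hi} for $i=1$, gives
\[
H\ge N_0+1+(d-2)(r_1-1)\ge N_0+d-1.
\]
Hence $N-S\ge R^*$ in every case.

\subsection{Sufficiency of Theorem~\ref{th-main}}\label{sec-suff}
Surplus workers can be sent $\sum_k\X_k$ and ignored. It is therefore enough to attain $R^*$.

\subsubsection{The basic scheme}
Take any distinct data points, and apply Lemma~\ref{le-quad} with $a=K$, $u=N_0\ge K$ and $\Gamma=\Sigma=\emptyset$. Identity \eqref{eq-quad} then holds up to degree $K+N_0-2=d(K-1)$, so
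\[
\Y=\sum_{n\in[N_0]}\lambda_nF(E(\beta_n)).
\]
The identity also applies to the polynomial $D$ of degree less than $N_0$ that interpolates the responses. Hence the output $\sum_kw_kD(\alpha_k)$ used in \cite{cpa} equals $\Y$. This settles $S=0$. Running the scheme on reliable workers settles $U\ge N_0$.

From now on $U<N_0$. The first term of \eqref{eq-main} is attained by LCC.

\subsubsection{The second term}
Give $U$ of the $N_0$ coded matrices of the basic scheme to the reliable workers. There remain $\Delta+1$ matrices. Replicating each of them $S+1$ times gives $N-S=N_0+\Delta S$.

Alternatively, apply LCC to these $\Delta+1$ matrices, using $d\Delta+1+S$ workers. This gives $N-S=N_0+\Delta(d-1)$. The new encoder interpolates matrices that involve every $\X_k$, so the coefficient of each $\X_k$ in it is a nonzero polynomial. Choosing evaluation points that avoid the roots keeps the scheme fully mixing.

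\subsubsection{The third term}
Put $a=\lfloor U/(d-1)\rfloor=K-1-\lceil\Delta/(d-1)\rceil$. If $a=0$, the third term exceeds the first and is not needed. Otherwise Theorem~\ref{th-glue} applies with
\[
N-S=dK+1-a=N_0+d+\Big\lceil\frac{\Delta}{d-1}\Big\rceil.
\]
Theorem~\ref{th-main} follows.

\section{Proof of Theorem~\ref{th-mix}}\label{sec-mix}
Put $\kappa=d-1$ if $S=0$, and $\kappa=d$ if $S\ge1$. The claimed minimum is $\kappa K-(\kappa-S-1)M$ when $S+1\le\kappa$, and $\kappa K+S+1-\kappa$ when $S+1\ge\kappa$.

\subsection{Necessity of Theorem~\ref{th-mix}}
We use the notation of Section~\ref{sec-reform}. Since $U=0$, the set $\cB_0$ is empty. Let $\cZ_j=\cA_j\cup\cY_j$ be the components of $C_d(\cA\cup\cB^\circ)$ that meet $\cA$, where $\cA_j\subseteq\cA$ and $\cY_j\subseteq\cB^\circ$. Each $C_d(\cB_i)$ is connected, so each $\cY_j$ is a union of sets $\cB_i$.

The linear relation that expresses $T$ through $\cB^\circ$ splits over the components. Hence
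\[
\sum_{k\in\cA_j}w_ke_k^{\otimes d}\in\operatorname{span}\{g_n^{\otimes d}:n\in\cY_j\},
\]
and in particular $\cY_j\ne\emptyset$. For $k\in\cA_j$ and $1\le s\le d-1$, apply the $k$-th coordinate functional to $d-s$ tensor factors. This puts $e_k^{\otimes s}$ in $\operatorname{span}\{g_n^{\otimes s}:n\in\cY_j\}$, so $h_s(\cY_j)=h_s(\cZ_j)$. With $\rho_j\triangleq h_1(\cZ_j)$, inequality \eqref{eq-conn} now gives
\[
|\cY_j|\ge h_{d-1}(\cY_j)\ge(d-1)(\rho_j-1)+1.
\]
If $S\ge1$, summing Lemma~\ref{le-exposed} over the sets $\cB_i\subseteq\cY_j$ also gives $|\cY_j|\ge h_{d-1}(\cY_j)+\rho_j-1+S$. For every $S$, therefore,
\[
|\cY_j|\ge\kappa(\rho_j-1)+1+S.
\]

Always $\rho_j\ge|\cA_j|$. If $|\cA_j|<m$, then $\rho_j\ge|\cA_j|+1$, because no worker's vector is supported in $\cA_j$. Consequently,
\[
|\cY_j|-\kappa|\cA_j|\ge\begin{cases}S+1-\kappa,&|\cA_j|\ge m,\\ S+1,&|\cA_j|<m.\end{cases}
\]
The sets $\cA_j$ partition $\cA$. There is at least one of them, and at most $M$ have size at least $m$. Summing over $j$ gives the claimed bound in both ranges of $S$.

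\subsection{Sufficiency of Theorem~\ref{th-mix}}
If $S+1\le\kappa$, split the data into $M$ groups of size at least $m$. Otherwise use one group. Serve a group of size $K'$ with its own $\kappa(K'-1)+1+S$ workers, using the basic scheme of Section~\ref{sec-suff} when $S=0$ and LCC when $S\ge1$. For $K'=1$, this means sending $S+1$ uncoded copies. The scheme is $m$-mixing, and each group tolerates $S$ stragglers. The master adds the group results, and the total number of workers is the claimed one.

\section{Conclusion}
For $K,d\ge2$, we determined the minimum number of responses of fully mixing linear CPA over $\C$, for all numbers of reliable workers and stragglers. The threshold $N_0$ of \cite{cpa} is the straggler-free case. With stragglers, a single Lagrange encoder gains nothing from aggregation until $N_0$ workers are reliable, whereas the optimal schemes gain gradually. We also settled partial mixing without reliable workers. The general case $m<K$ with $U,S\ge1$ is not treated here.

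\appendices
\section{Proof of Lemma~\ref{le-quad}}\label{app-quad}
Put $\pi(z)=\prod_{k\in[a]}(z-\alpha_k)$ and $\chi(z)=\prod_{\gamma\in\Gamma}(z-\gamma)$. Let $Q$ be the polynomial of degree less than $a$ with
\[
Q(\alpha_k)=\frac{1}{w_k\,\pi'(\alpha_k)\,\chi(\alpha_k)},\qquad k\in[a].
\]
Define $G(z)=\pi(z)(z-\alpha_0)^{u-a}$ and $P_\tau=G+\tau Q$ for $\tau\in\C$. Each $P_\tau$ is monic of degree $u$.

The polynomials $G$ and $Q$ have no common root, so each complex number is a root of $P_\tau$ for at most one $\tau$. A multiple root of $P_\tau$ is a root of $G'Q-GQ'$, and this polynomial is nonzero because $G/Q$ is not constant. Hence, for all but finitely many $\tau\ne0$, the roots of $P_\tau$ are distinct and avoid $\Sigma\cup\Gamma\cup\{\alpha_k:k\in[a]\}$. Fix such a $\tau$, and let the $\beta_n$ be these roots.

The polynomial $\Phi=\pi\chi P_\tau$ has $a+u+|\Gamma|$ simple roots. If $\deg f\le\deg\Phi-2$, the coefficient of $z^{\deg\Phi-1}$ in the Lagrange interpolation formula for $f$ gives
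\[
\sum_{z:\,\Phi(z)=0}\frac{f(z)}{\Phi'(z)}=0.
\]
Since $\Phi'(\alpha_k)=\tau/w_k$, this is \eqref{eq-quad} with $\lambda_n=-\tau/\Phi'(\beta_n)$ and $\nu_\gamma=-\tau/\Phi'(\gamma)$.

\section{Proof of Lemma~\ref{le-outside}}\label{app-outside}
\subsection{A Growth Inequality}
Let $\cZ\subseteq\cA\cup\cB$, and let $P\subseteq\C^\cZ$ be a subspace whose support contains exactly $a\ge1$ indices from $\cA$. Suppose that some $\mu\in\C^\cZ$ is orthogonal to $P\star C_1(\cZ)$ and is nonzero at each of these $a$ indices. We claim that, under full mixing,
\begin{equation}\label{eq-growth}
\dim(P\star C_1(\cZ))\ge\dim P+\min(a,K-1).
\end{equation}

After deleting coordinates, we may assume that $P$ has full support. Let $\cZ_i$ be the components of $P\star C_1(\cZ)$. The summand on $\cZ_i$ is $P|_{\cZ_i}\star C_1(\cZ_i)$. By Lemma~\ref{le-kneser} and $\sum_i\dim P|_{\cZ_i}\ge\dim P$,
\[
\dim(P\star C_1(\cZ))\ge\dim P+\sum_i(h_1(\cZ_i)-1).
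\]
If $\cZ_i\subseteq\cA$, then $C_1(\cZ_i)=\C^{\cZ_i}$, so the summand is all of $\C^{\cZ_i}$. This forces $\mu$ to vanish on $\cZ_i$, which is impossible. Thus each $\cZ_i$ contains a worker, whose vector has no zero entry. With $a_i=|\cZ_i\cap\cA|$, it follows that $h_1(\cZ_i)-1\ge\min(a_i,K-1)$. Since $\sum_ia_i=a$, summing proves \eqref{eq-growth}.

\subsection{Lowering the Degree}
Put $\cA'=\{k\in\cA:e_k\notin W\}$, $a=|\cA'|\ge1$, $t=K-r$ and $\cZ=\cA'\cup\cY$. Write $T=\sum_n\lambda_ng_n^{\otimes d}$, with $n$ in the given recovery set. Apply to one tensor factor a linear functional $\xi$ that vanishes on $W$. This gives
\begin{equation}\label{eq-contract}
\sum_{k\in\cA'}w_k\,\xi(e_k)\,e_k^{\otimes(d-1)}=\sum_{n\in\cY}\lambda_n\,\xi(g_n)\,g_n^{\otimes(d-1)}.
\end{equation}
These functionals form a space of dimension $t$, and the left side determines $\xi$. The spans of the order-$(d-1)$ tensors of $\cA'$ and of $\cY$ therefore meet in dimension at least $t$. Hence
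\begin{equation}\label{eq-YZ}
h_{d-1}(\cY)\ge h_{d-1}(\cZ)-a+t.
\end{equation}

Since $\C$ is infinite, we can choose $\xi$ with $\xi(e_k)\ne0$ for all $k\in\cA'$. For $1\le s\le d-1$, apply the coordinate-sum functional to $d-1-s$ further factors of \eqref{eq-contract}. The coefficients of the resulting relation form a vector $\mu^{(s)}$ that is orthogonal to $C_s(\cZ)$ and nonzero at every index of $\cA'$. Inequality \eqref{eq-growth} with $P=C_{s-1}(\cZ)$ gives
\begin{equation}\label{eq-steps}
h_s(\cZ)\ge h_{s-1}(\cZ)+\min(a,K-1),\qquad1\le s\le d-1,
\end{equation}
where $h_0(\cZ)=1$.

\subsection{The Three Bounds}
For (a), we have $a=K$. Then \eqref{eq-steps} gives $h_{d-1}(\cZ)\ge N_0$, and \eqref{eq-YZ} gives $h_{d-1}(\cY)\ge N_0-r$.

For (b), again $a=K$. Let $W'$ be the span of the vectors of $\cY'$, and let $r'=\dim W'\ge2$. Let $P\subseteq C_1(\cZ)$ consist of the evaluations of the linear functionals that vanish on $W'$. Then $\dim P=K-r'$, and the support of $P$ contains $\cA$. Since $d\ge3$, the vector $\mu^{(2)}$ exists, so \eqref{eq-growth} applies to $P$. The space $P\star C_1(\cZ)$ lies in the kernel of the surjective restriction map $C_2(\cZ)\to C_2(\cY')$. Using \eqref{eq-conn} for $\cY'$, we obtain
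\[
h_2(\cZ)\ge(2r'-1)+(K-r')+(K-1)\ge2K.
\]
Continuing with \eqref{eq-steps} gives $h_{d-1}(\cZ)\ge2K+(d-3)(K-1)=N_0+1$. Now apply \eqref{eq-YZ}.

For (c), we have $a\le K-1$, so \eqref{eq-YZ} and \eqref{eq-steps} give $h_{d-1}(\cY)\ge(d-2)a+t+1$. The space $W$ contains $K-a$ of the vectors $e_k$ and a vector with no zero entry. These are independent because $a\ge1$. Thus $r\ge K-a+1$, that is, $a\ge t+1$. It follows that $h_{d-1}(\cY)\ge(d-1)(t+1)=(d-1)(K-r+1)$.

\section{Proofs of Lemmas~\ref{le-exposed} and~\ref{le-base}}\label{app-exposed}
\subsection{Proof of Lemma~\ref{le-exposed}}
Let $T_i$ be the term of $T$ that belongs to $\cB_i$. Take a maximal independent set among the tensors $g_n^{\otimes d}$ of the reliable workers of $\cB_i$. Extend it, using other workers of $\cB_i$, to a basis of the tensor span of $\cB_i$. Since $\cB_i$ is exposed, some unreliable basis worker $n_0$ has a nonzero coefficient in $T_i$.

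Remove $n_0$ and all unreliable workers of $\cB_i$ outside the basis. This removes at most $|\cB_i|-h_d(\cB_i)+1$ workers. The remaining tensors of $\cB_i$ lie in the span of the other basis elements, which does not contain $T_i$. By uniqueness of the decomposition of $T$, the remaining workers of $\cB$ are not a recovery set. So more than $S$ workers were removed, and $|\cB_i|\ge h_d(\cB_i)+S$. The second inequality follows from \eqref{eq-conn}.

\subsection{Proof of Lemma~\ref{le-base}}
Since $U<N_0$, inequality \eqref{eq-N0} shows that there is an exposed component $\cB_1$. For a single-encoder scheme, $C_d(\cB_1)$ consists of the evaluations at distinct points of all univariate polynomials of degree at most $d(K-1)$. Hence $h_d(\cB_1)=\min\{|\cB_1|,\,d(K-1)+1\}$. Lemma~\ref{le-exposed} with $S\ge1$ gives $|\cB_1|>h_d(\cB_1)$, so $h_d(\cB_1)=d(K-1)+1$. The same lemma then gives $N\ge d(K-1)+1+S$.

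\end{document}
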